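# The exact minimax constant for distributed online strongly convex optimization on time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the leading term of the minimax individual regret in distributed online optimization with strongly convex costs, over an unknown uniformly strongly connected sequence of directed graphs. For any number of agents, connectivity period and dimension, the minimax expected regret of agent $j$ is $\frac{\sigma_j^2}{2\nu}\ln T+\mathcal O(\ln\ln T)$. Here $\nu$ is the total modulus of strong convexity, and $\sigma_j^2$ is the largest variance per round of a bounded signal that agent $j$ cannot predict. One algorithm attains this value for all agents at once, although the costs may be nonsmooth and each agent sees only one subgradient, at its own state. The algorithm perturbs the states inside an ellipsoid whose shape is learned online. We evaluate the constant for fixed digraphs and for worst-case sequences, and apply the result to sensor networks.

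## I. INTRODUCTION

In many estimation and coordination tasks, agents must choose a common decision while each of them sees only its own part of the cost. When links are one-way and intermittent, information reaches different agents at different times, so no two agents decide on the basis of the same data.

If the costs also change over time and are revealed only after the decisions are made, an agent is judged by its individual regret. This is the network cost of its decisions minus that of the best fixed decision in hindsight. We ask how small this regret can be made.

For a single learner, gradient descent [2] has logarithmic regret on strongly convex costs [3], and the optimal coefficient of $\ln T$ is known [4], [5]. Logarithmic bounds for doubly stochastic and weight-balanced networks appear in [6], [7]. Akbari, Gharesifard and Linder [1] treated arbitrary $B$-strongly connected sequences of digraphs on $n$ agents using push-sum [8], [9]. Their bound is $\mathcal O((\ln T)^2)$, with a coefficient whose general estimate is exponential in $nB$. The sharpest bounds known to us are those of Wan et al. [10] for fixed undirected graphs with spectral gap $\rho$. They prove an upper bound $\mathcal O(n\rho^{-1/2}\ln n\ln T)$ and, on particular graphs, a lower bound $\Omega(n\rho^{-1/2}\ln T)$. Related bounds are known under compression [11] and delayed feedback [12], [13]. None of these results identifies the coefficient of $\ln T$ for a network.

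*Statement of contributions:* We identify this coefficient in the setting of [1], for every $n$, $B$ and dimension $d$. The lower bound holds even if agents see and exchange whole cost functions. The matching upper bound uses one subgradient per agent and round. Thus neither nonsmoothness, nor restricted feedback, nor the need to serve all agents together affects the leading term. If all agents have Lipschitz constant $L_0$ and modulus $\mu$, the coefficient is
$$\frac29\,\frac{n^2BL_0^2}{\mu}\big(1+\mathcal O(1/n+1/d)\big).$$

Several tools come from earlier work. The description of regret by minimax duality follows [14]. Randomized smoothing is used in [15] and, on networks, in [16]. The idea of shaping a sampling distribution by estimated curvature comes from bandit convex optimization [17], [18]. Here it lets agents disagree at no leading-order cost.

*Organization:* Section II fixes notation, and Section III defines the problem and the constant. Section IV describes the algorithm. Section V proves the main theorem and evaluates the constant. Section VI treats sensor networks, and Section VII lists open questions. Two lemmas are proved in the Appendix.

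## II. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_P^2=v^\top Pv$, and $\operatorname{sym}(X)=(X+X^\top)/2$. The projection onto the closed ball $\bar B(0,r)$ is $\operatorname{proj}_r$.

A symmetric matrix splits into positive and negative parts, $Q=Q_+-Q_-$. The matrix $\operatorname{cap}_r(Q)$ is obtained by replacing each eigenvalue above $r$ by $r$. It is the Frobenius projection of $Q$ onto $\{X\preceq rI\}$, and $\operatorname{cap}_r(Q)\preceq Q$.

*Convex analysis:* Removing the quadratic part of a function does not increase its Lipschitz constant.

**Lemma 2.1:** Let $f$ be $\mu$-strongly convex and $L$-Lipschitz on an open ball centered at $0$. Then $h=f-\frac\mu2\|\cdot\|^2$ is convex and $L$-Lipschitz there.

*Proof:* Convexity is standard. Take $0\ne p\in\partial h(z)$, and put $e=p/\|p\|$ and $y=z+\max\{0,-z^\top e\}e$. Then $\|y\|\le\|z\|$ and $y^\top e\ge0$. By monotonicity of $\partial h$, some $g\in\partial f(y)$ satisfies $\|p\|\le(g-\mu y)^\top e\le L$. ∎

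*Graph theory:* All digraphs have vertex set $\mathcal V=\{1,\dots,n\}$ and contain all self-loops. The in-neighborhood and out-degree of $i$ in $\mathcal G(t)$ are $N_i^{\rm in}(t)$ and $d_i^{\rm out}(t)$. A *window* is a set of rounds $\{(r-1)B+1,\dots,rB\}$ with $r\ge1$. A sequence is *$B$-strongly connected* if the union of its graphs over each window is strongly connected.

The *delay* $\delta_{ij}(t)$ is the least $\delta\ge1$ for which some walk from $i$ to $j$ uses one edge from each of $\mathcal G(t),\dots,\mathcal G(t+\delta-1)$, in that order.

**Lemma 2.2:** In a $B$-strongly connected sequence, for all $j$, $t$ and $2\le m\le n$, at least $m$ agents $i$ have $\delta_{ij}(t)\le mB-1$. In particular, all delays are at most $D:=nB$.

*Proof:* The first $m-1$ windows that start at or after $t$ end by round $t+mB-2$. Scan them backward, starting from the set $\{j\}$. Unless the current set is $\mathcal V$, each window has an edge entering it, which adds an agent that can reach $j$. ∎

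## III. PROBLEM STATEMENT

Fix a nonempty set $\mathfrak B$ of $B$-tuples of digraphs, each with strongly connected union. A graph sequence is *admissible* if it is a concatenation of members of $\mathfrak B$. The agents know $\mathfrak B$ but not the sequence. The largest choice of $\mathfrak B$ gives all $B$-strongly connected sequences, as in [1]. A singleton gives a fixed or periodic network.

In round $t$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and receives $g_i(t)\in\partial f_i^t(z_i(t))$. It then learns its out-degree and sends a message to its out-neighbors in $\mathcal G(t)$. Graphs and costs are fixed in advance, and the agents may randomize. The agents know constants $L_i>0$, $\mu_i\ge0$ and $0<K<H$. We put $L=\sum_iL_i$ and $\nu=\sum_i\mu_i$, and assume $\nu>0$.

**Assumption 3.1:** Each $f_i^t:\mathbb R^d\to\mathbb R$ is convex, and $h_i^t=f_i^t-\frac{\mu_i}2\|\cdot\|^2$ is convex and $L_i$-Lipschitz on $\mathcal U=\{z:\|z\|<H\}$.

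With $f^t=\sum_if_i^t$, the regret of agent $j$ is
$$\mathbf R^j(T)=\sum_{t=1}^Tf^t(z_j(t))-\min_{\|z\|\le K}\sum_{t=1}^Tf^t(z).$$
This is the regret of [1] whenever the best decision lies in $\bar B(0,K)$.

By Lemma 2.1, Assumption 3.1 covers costs that have $L_i$-bounded subgradients and are $\mu$-strongly convex on a ball, which is the class intended in [1]. We leave the radius free because the one prescribed in [1, Assumption 5.1] exceeds $2L/\mu$, and no $L$-Lipschitz function is $\mu$-strongly convex on so large a ball.

To define the constant, suppose that each agent $i$ receives a datum $p_i(t)$ in round $t$. Everything that can reach agent $j$ before it chooses $z_j(t)$ is contained in its *view*:
$$\mathsf V_j(1)=\emptyset,\qquad \mathsf V_j(t+1)=\big\{(i,\mathsf V_i(t),d_i^{\rm out}(t),p_i(t)):i\in N_j^{\rm in}(t)\big\}.$$
The *local view* in a block of consecutive rounds is obtained by restarting this recursion at the first round of the block. It is a function of the view. Conversely, the view is a function of the local view and the history before the block.

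**Definition 3.2:** Let $\ell$ be a positive multiple of $B$. Consider a joint distribution of admissible graphs $\mathcal G(1),\dots,\mathcal G(\ell)$ and vectors $p_i(t)\in\bar B(0,L_i)$, and write $p(t)=\sum_ip_i(t)$. The distribution is *steady* for agent $j$ if some nonrandom $b\in\bar B(0,\nu K)$ satisfies
$$\mathbb E[\,p(t)+b\mid\mathsf V_j(t)\,]=0,\qquad1\le t\le\ell.$$
Taking the supremum over steady distributions of length $\ell$, we set
$$\sigma_j^2(\ell)=\sup\frac1\ell\,\mathbb E\Big\|\sum_{t=1}^\ell(p(t)+b)\Big\|^2,\qquad\sigma_j^2=\sup_\ell\sigma_j^2(\ell).$$

Lemma 5.6 shows that $\sigma_j$ is finite. From now on, $C$ and $c$ denote positive constants that depend only on $n,B,d,K,H,(L_i),(\mu_i)$ and may change from line to line.

## IV. DISTRIBUTED ONLINE ADAPTIVE SMOOTHING ALGORITHM

The algorithm combines a private correction for each agent, a common reference iteration, and a random perturbation. The corrections come from the following lemma, which is proved in the Appendix.

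**Lemma 4.1:** Let $j\in\mathcal V$, let $\ell$ be a positive multiple of $B$, let $P\succ0$, and let $\|b\|\le\nu K$. There is a rule selecting $\zeta(t)$ as a measurable function of $(P,b,\mathsf V_j(t))$ such that $\|\zeta(t)\|\le C\ell^6$ and
$$\sum_{t=1}^\ell(p(t)+b)^\top P\zeta(t)+\frac12\Big\|\sum_{t=1}^\ell(p(t)+b)\Big\|_P^2\le\|P\|\Big(\frac{\ell\sigma_j^2}2+C\Big)\tag{1}$$
for all admissible graphs and all $p_i(t)\in\bar B(0,L_i)$.

*Messages:* In round $t$, agent $i$ draws $u_i(t)$ uniformly from $\bar B(0,1)$, independently of everything else. After choosing its state, it forms $p_i(t)=g_i(t)-\mu_iz_i(t)$ and the record
$$\big(i,\ t,\ p_i(t),\ u_i(t),\ d_i^{\rm out}(t),\ N_i^{\rm in}(t-1)\big).$$
Agents forward each record they hold until it is $D$ rounds old. At time $t$, every agent therefore knows its view and all records of rounds up to $t-D$.

*Epochs:* For $k\ge4$, epoch $k$ consists of the rounds $N+1,\dots,2N$, where $N=2^kB$. It is divided into blocks of length $\ell$, where $\ell/B$ is the largest power of two not exceeding $k^2$. Put $\omega=k^{26}$, $K_1=(2K+H)/3$ and $K_2=(K+2H)/3$.

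For all integers $t\le16B$, set $z_i(t)=0$, $x(t+1)=0$ and $A(t)=\nu I$. Set $a(16B)=16B\nu$ and, in epoch $k$, set $a(t)=a(t-1)+\nu(1-k^{-2})$.

*Reference iteration:* Each epoch has its own sequence of symmetric matrices, starting from $Q(N+1)=0$. Let $\tau$ be the first round of the epoch at which one of the conditions
$$\|x(t)-x(N+1)\|\le N^{-1/4},\qquad\|x(t)\|\le K_1,\qquad Q(t)\succeq-\tfrac\nu2N^{3/5}I\tag{2}$$
fails, with $\tau=2N+1$ if none does. Put $A(t)=a(t)I+Q(t)$ for $t<\tau$, and $A(t)=a(t)I$ for the rest of the epoch. Then $A(t)\succeq\frac{\nu t}4I$, and we write $P(t)=A(t)^{-1}$.

For $t$ in a block with first round $s$, let $\hat P(t)=P(s-D)$. The updates are
$$\begin{aligned}q(t)&=p(t)+\nu x(t),\\x(t+1)&=\operatorname{proj}_{K_2}\big(x(t)-P(t)q(t)\big),\\\Delta(t)&=\frac{\omega^2}N\operatorname{sym}\Big(\sum_ip_i(t)u_i(t)^\top\hat P(t)^{-1}\Big),\\Q(t+1)&=\operatorname{cap}_{\omega^2N}\big(Q(t)+\Delta(t)\big)\qquad(t<\tau).\end{aligned}\tag{3}$$
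Every agent can compute this iteration with a lag of $D$ rounds.

*States:* In the block starting at $s$, agent $i$ obtains $\zeta_i(t)$ by applying its rule from Lemma 4.1 to its local view. It uses the matrix $P(s-D)$ and the vector $\hat b=\nu\operatorname{proj}_K(x(s-D))$. It then chooses
$$m_i(t)=x(\min\{s,t-D\})+\hat P(t)\zeta_i(t),\qquad z_i(t)=m_i(t)+\omega\hat P(t)u_i(t).\tag{4}$$
If this point is outside $\mathcal U$, the agent chooses $0$ instead. Hence $\|p_i(t)\|\le L_i$ always holds.

The perturbation is there because the corrections make the agents disagree. If $f_i^t$ has a kink between two states, the subgradient at one says little about the cost at the other, and the error can be as large as the regret itself. A perturbation wider than the disagreement removes this error, but is itself costly near kinks. The matrix $Q$ estimates the curvature due to kinks and shrinks both the perturbation and the step in those directions. The same curvature raises the cost of the comparator, which pays for the shorter steps.

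## V. MAIN RESULT

**Theorem 5.1** *(Exact minimax constant):* Let $n$, $B$, $d$ and $\mathfrak B$ be arbitrary.

(i) For every admissible graph sequence and all costs satisfying Assumption 3.1, the algorithm (3)–(4) guarantees
$$\mathbb E\,\mathbf R^j(T)\le\frac{\sigma_j^2}{2\nu}\ln T+C\qquad\text{for all }j\in\mathcal V,\ T\ge1.$$

(ii) Consider any distributed algorithm, even one that knows $T$, has shared randomness, observes whole cost functions and sends unlimited messages. For every $j$ and $T\ge3$, there are an admissible graph sequence and quadratic costs satisfying Assumption 3.1 such that
$$\mathbb E\,\mathbf R^j(T)\ge\frac{\sigma_j^2}{2\nu}\ln T-C\ln\ln T.$$

For $n=1$, Proposition 5.8 gives $\sigma_1=L$, which recovers the centralized coefficient of [4], [5]. A term of order $-\ln\ln T$ already occurs there for quadratic costs [4].

The algorithm needs more resources than push-sum. It uses identifiers, the parameters of Section III, and up to $nD$ records per message. Its guarantee holds in expectation, and the additive constant is large. The rule of Lemma 4.1 solves a game of size exponential in $\ell$. Lemma 5.7 replaces it by an explicit recursion in the cases where we find $\sigma_j$ in closed form.

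### A. Proof of the main result

Fix $j$ and $z^*\in\bar B(0,K)$, and put
$$w(t)=x(t)-z^*,\qquad r(t)=f^t(z_j(t))-f^t(z^*),\qquad\Phi(t)=\tfrac12a(t-1)\|w(t)\|^2.$$
Let $\mathbb E_t$ denote expectation given the perturbations drawn before round $t$. These determine $x(t)$, $P(t)$, $\hat P(t)$, all $m_i(t)$, and whether $t<\tau$. The upper bound follows from an estimate for one epoch.

**Proposition 5.2** *(Regret in one epoch):* There is a constant $k_0$ such that, for $k\ge k_0$,
$$\mathbb E\sum_{t=N+1}^{2N}r(t)\le\mathbb E\big[\Phi(N+1)-\Phi(2N+1)\big]+\frac{\sigma_j^2}{2\nu}\ln2+\frac C{k^2}.$$

We prove this through three lemmas. Throughout, $k$ is sufficiently large and sums over $t$ run within epoch $k$. We write $\tilde{\mathcal O}(X)$ for a quantity of norm at most $Ck^CX$ on every sample path. Since $N\ge2^k$, every power of $k$ is negligible against every positive power of $N$.

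For $N-D<t\le2N$, the definitions give
$$\|P(t)\|\le C/N,\qquad\|A(t)\|\le C\omega^2N,\qquad\|x(t+1)-x(t)\|\le C/N.\tag{5}$$
Within the epoch it follows that $\|\Delta(t)\|\le C\omega^4$, and that the point in (4) is $x(t)+\tilde{\mathcal O}(1/N)$ for every value of $u_i(t)$. This point therefore lies in $\mathcal U$.

For $t<\tau$, the projection in (3) is inactive because $\|x(t)\|\le K_1$. The properties of $\operatorname{cap}$ also give
$$Q(t+1)-Q(t)\preceq\Delta(t),\qquad Q(t+1)-Q(t)=\tilde{\mathcal O}(1).\tag{6}$$

Call a block *regular* if it is contained in $\{N+D+1,\dots,\tau-1\}$. All but $\tilde{\mathcal O}(1)$ of the rounds $t<\tau$ lie in regular blocks. Since $\sum_{4\le k'\le k}2^{k'}/k'^2\le C2^k/k^2$, we have $a(t)\ge\nu t(1-C/k^2)$. By (2) and (6), every round of a regular block thus satisfies
$$P(t)-\hat P(t)=\tilde{\mathcal O}(N^{-2}),\qquad\|\hat P(t)\|\le\frac{1+C/k^2}{\nu t}.\tag{7}$$

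Let $M=\max_{N<t\le2N}\|w(t)\|$, and define
$$\begin{aligned}\Lambda(t)&=q(t)^\top w(t)-\tfrac\nu2\|w(t)\|^2-\tfrac12\|q(t)\|^2_{P(t)},\qquad Y=\frac\nu{2k^2}\sum_t\|w(t)\|^2,\\Z&=\frac12\sum_{t<\tau}w(t+1)^\top\big(Q(t+1)-Q(t)\big)w(t+1)-\frac12w(\tau)^\top Q(\tau)w(\tau).\end{aligned}$$

**Lemma 5.3:** On every sample path,
$$\sum_t\Lambda(t)\le\Phi(N+1)-\Phi(2N+1)-Y+Z,\tag{8}$$
$$Y\ge cNM^3/k^2,\qquad r(t)\le\Lambda(t)+\tilde{\mathcal O}(1/N).\tag{9}$$

*Proof:* Expanding $\|w(t)-P(t)q(t)\|_{A(t)}^2$ gives
$$\Lambda(t)+\tfrac\nu2\|w(t)\|^2\le\tfrac12\|w(t)\|^2_{A(t)}-\tfrac12\|w(t+1)\|^2_{A(t)}.$$
For $t<\tau$ this is an equality. For $t\ge\tau$ it holds because $A(t)$ is a multiple of $I$ and the projection does not increase the distance to $z^*$. Sum over $t$. The terms involving $a(t)$, together with $\frac\nu2\|w(t)\|^2$, give $\Phi(N+1)-\Phi(2N+1)-Y$. Summation by parts turns the terms involving $Q(t)$ into $Z$. This proves (8).

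By (5) and $M\le2H$, at least $cMN$ rounds of the epoch have $\|w(t)\|\ge M/2$. This gives the bound on $Y$.

Finally, all states are within $\tilde{\mathcal O}(1/N)$ of $x(t)$, and $p_i(t)\in\partial h_i^t(z_i(t))$. Hence
$$h_i^t(z_j(t))-h_i^t(z^*)\le p_i(t)^\top w(t)+\tilde{\mathcal O}(1/N).$$
Sum over $i$ and add, with $z=z_j(t)$, the identity
$$\tfrac\nu2\big(\|z\|^2-\|z^*\|^2\big)=\nu x(t)^\top(z-z^*)-\tfrac\nu2\|w(t)\|^2+\tfrac\nu2\|z-x(t)\|^2.\tag{10}$$
Since $\|q(t)\|_{P(t)}^2\le C/N$, the bound on $r(t)$ follows. ∎

Put $S(t)=\omega\hat P(t)$, $J_i(t)=\mathbb E_t[p_i(t)u_i(t)^\top]$ and $J(t)=\sum_iJ_i(t)$. By Lemma A.1, the matrix $\hat P(t)J(t)$ is symmetric and positive semidefinite. So is $J\hat P^{-1}=\hat P^{-1}(\hat PJ)\hat P^{-1}$, and therefore
$$\mathbb E_t\Delta(t)=\frac{\omega^2}NJ(t)\hat P(t)^{-1}\succeq0.\tag{11}$$
The next lemma bounds the total cost of the perturbation.

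**Lemma 5.4:** We have $\mathbb E_{N+1}\sum_{t<\tau}\operatorname{tr}(S(t)J(t))\le C/\omega$. Given the past at the start of the epoch, the probability that the third condition in (2) fails at $\tau$ is $\tilde{\mathcal O}(N^{-1/5})$.

*Proof:* For $t\le\tau$, let $\psi(t)=\operatorname{tr}\big[(a(t)I+Q(t))^{-1}\big]$. This is positive by (2) and (6). For $t<\tau$, omitting the time index,
$$(A+\Delta)^{-1}=P-P\Delta P+P\Delta(A+\Delta)^{-1}\Delta P,$$
and the last term is $\tilde{\mathcal O}(N^{-3})$. Capping lowers only eigenvalues above $\omega^2N$, each by at most $\|\Delta\|\le C\omega^4$. It therefore raises the trace of the inverse by at most $C\omega^4/(\omega^2N)^2=C/N^2$. Increasing $a(t)$ lowers the trace. Thus
$$\operatorname{tr}(P(t)^2\Delta(t))\le\psi(t)-\psi(t+1)+C/N^2.$$
The sum over $t<\tau$ is at most $C/N$. By (7), replacing $P$ by $\hat P$ changes this sum by $\tilde{\mathcal O}(N^{-2})$. The first claim follows because (11) gives $\operatorname{tr}(SJ)=\frac N\omega\mathbb E_t\operatorname{tr}(\hat P^2\Delta)$.

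Capping does not change the negative part of a matrix, and $\|X_-\|_F$ is the distance from $X$ to the positive semidefinite cone. So for $t<\tau$,
$$\|Q(t+1)_-\|_F^2\le\|\Delta(t)-Q(t)_-\|_F^2=\|Q(t)_-\|_F^2-2\operatorname{tr}(Q(t)_-\Delta(t))+\tilde{\mathcal O}(1).$$
By (11), $\mathbb E_{N+1}\|Q(\tau)_-\|_F^2=\tilde{\mathcal O}(N)$. Failure of the third condition requires $\|Q(\tau)_-\|_F^2\ge\nu^2N^{6/5}/4$, and Markov's inequality gives the second claim. ∎

**Lemma 5.5:** If $\|w(N+1)\|\le N^{-1/10}$, then
$$\mathbb E_{N+1}\sum_{t<\tau}\Big(r(t)-\Lambda(t)+\tfrac12w(t)^\top\Delta(t)w(t)\Big)\le\frac{\sigma_j^2}{2\nu}\ln2+\frac C{k^2}.$$

*Proof:* By (2) and (5), $\|w(t)\|\le2N^{-1/10}$ for $t\le\tau$. For $t<\tau$, let
$$\theta=-\frac{\omega^2}{2N}\hat P(t)^{-1}w(t)=\tilde{\mathcal O}(N^{-1/10}),$$
so that $\|\theta\|\le1$. Apply Lemma A.1 to $h_i^t$ with this $\theta$ and with $S=S(t)$, $m=m_i(t)$, $m'=m_j(t)$.

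Since $m'-m=\hat P(t)(\zeta_j(t)-\zeta_i(t))$ and $\ell\le Bk^2$, the last term in that lemma is at most $C\ell^{12}/(\omega N)\le C/(k^2N)$. By (11),
$$\sum_i(J_i(t)\theta)^\top(m_i(t)-z^*)=-\tfrac12w(t)^\top\mathbb E_t[\Delta(t)]\,w(t)+\tilde{\mathcal O}(N^{-11/10}).$$
Sum over $i$ and add the conditional expectation of (10) at $z=z_j(t)$. This yields
$$\mathbb E_t\Big[r(t)-\Lambda(t)+\tfrac12w(t)^\top\Delta(t)w(t)\Big]\le\mathbb E_tU(t)+2\operatorname{tr}(S(t)J(t))+\frac C{k^2N},\tag{12}$$
where
$$U(t)=q(t)^\top(m_j(t)-x(t))+\tfrac12\|q(t)\|_{P(t)}^2=\tilde{\mathcal O}(1/N).$$

We bound $\sum_{t<\tau}U(t)$ on every sample path. Consider a regular block $\mathcal I$ with first round $s$ and matrix $\hat P$. By (7),
$$x(t)=x(s)-\hat P\sum_{t'=s}^{t-1}q(t')+\tilde{\mathcal O}(N^{-2}),\qquad t\in\mathcal I.$$
The point $x(\min\{s,t-D\})$ equals $x(s)$ except in the first $D$ rounds of the block, where the two differ by at most $C/N$. Hence
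$$\sum_{t\in\mathcal I}U(t)\le\sum_{t\in\mathcal I}q(t)^\top\hat P\zeta_j(t)+\frac12\Big\|\sum_{t\in\mathcal I}q(t)\Big\|_{\hat P}^2+\frac CN.$$
Both $x(t)$ and $\hat b/\nu$ are within $2N^{-1/10}$ of $z^*$. Replacing $q(t)$ by $p(t)+\hat b$ therefore changes the right side by $\tilde{\mathcal O}(N^{-11/10})$. Now (1) and (7) give
$$\sum_{t\in\mathcal I}U(t)\le\Big(1+\frac C{k^2}\Big)\frac{\sigma_j^2}{2\nu}\sum_{t\in\mathcal I}\frac1t+\frac CN.$$
There are at most $CN/k^2$ blocks, and the remaining rounds $t<\tau$ contribute $\tilde{\mathcal O}(1/N)$. Thus $\sum_{t<\tau}U(t)\le\frac{\sigma_j^2}{2\nu}\ln2+C/k^2$. Summing (12) over $t<\tau$ and applying Lemma 5.4 completes the proof. ∎

*Proof of Proposition 5.2:* By (8), it suffices to show that
$$\mathbb E_{N+1}\Big[\sum_t\big(r(t)-\Lambda(t)\big)+Z-Y\Big]\le\frac{\sigma_j^2}{2\nu}\ln2+\frac C{k^2}.\tag{13}$$

*Case 1: $\|w(N+1)\|>N^{-1/10}$.* Since $Q(N+1)=0$,
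$$2Z=\sum_{t<\tau}\big(w(t+1)-w(\tau)\big)^\top\big(Q(t+1)-Q(t)\big)\big(w(t+1)+w(\tau)\big).$$
By (2), (5) and (6), $Z=\tilde{\mathcal O}(N^{3/4}M)$. By (9), $\sum_t(r(t)-\Lambda(t))\le\tilde{\mathcal O}(1)$ and $Y\ge cN^{4/5}M/k^2$. As $M>N^{-1/10}$, the bracket in (13) is negative.

*Case 2: $\|w(N+1)\|\le N^{-1/10}$.* Here $\|w(t)\|\le2N^{-1/10}$ for $t\le\tau$. We also have $Q(\tau)\succeq-CN^{3/5}I$ and $\|w(\tau)\|\le M+C/N$. With (5) and (6), these give
$$Z\le\frac12\sum_{t<\tau}w(t)^\top\Delta(t)w(t)+CN^{3/5}M^2+\tilde{\mathcal O}(N^{-1/10}).$$
If $M$ exceeds a large constant multiple of $k^2N^{-2/5}$, the middle term is at most $Y/2$ by (9). Otherwise it is $\tilde{\mathcal O}(N^{-1/5})$. In view of Lemma 5.5, it remains to prove
$$\mathbb E_{N+1}\Big[\sum_{t\ge\tau}\big(r(t)-\Lambda(t)\big)-\frac Y2\Big]\le\frac C{k^2}.$$
The sum is at most $\tilde{\mathcal O}(1)$, and it is empty unless a condition in (2) fails.

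- If the first condition fails, then $M\ge N^{-1/4}/2$. Hence $Y\ge cN^{1/4}/k^2$, and the bracket is negative.
- The second condition cannot fail, because $\|x(\tau)\|\le K+2N^{-1/10}<K_1$.
- The third condition fails with probability $\tilde{\mathcal O}(N^{-1/5})$, by Lemma 5.4.

This proves (13). ∎

*Proof of Theorem 5.1(i):* Let $z^*$ attain the minimum in $\mathbf R^j(T)$. Comparing it with $(1-\varepsilon)z^*$ as $\varepsilon\downarrow0$ shows that $\nu\|z^*\|\le L$.

For $t>T$, redefine the costs by $h_i^t(z)=-\frac{L_i}L\nu z^{*\top}z$. They satisfy Assumption 3.1 and give $r(t)=\frac\nu2\|z_j(t)-z^*\|^2\ge0$. We may therefore extend the sum $\sum_{t\le T}r(t)$ to the end of the epoch containing $T$.

The rounds before epoch $k_0$ contribute at most $C$, because all states lie in $\mathcal U$. Sum Proposition 5.2 over the remaining epochs, of which there are at most $\log_2T$. The terms $\Phi\ge0$ telescope and $\sum_kk^{-2}$ converges, which gives the claim. ∎

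For the lower bound we need nearly optimal steady distributions of moderate length.

**Lemma 5.6:** For every positive multiple $\ell$ of $B$, we have $\sigma_j^2\le\sigma_j^2(\ell)+C/\ell$.

*Proof:* Take a steady distribution of length $\ell'$ and concatenate $\ell$ independent copies. The result is steady and has the same variance per round. Cut it into $\ell'$ pieces of length $\ell$. Each piece is steady, because local views are functions of views.

If $t\ge s+D$, then $p(s)$ is a function of $\mathsf V_j(t)$, so $\mathbb E(p(s)+b)^\top(p(t)+b)=0$. Each cut thus separates at most $D^2$ correlated pairs of rounds. The total variance is at most $\ell'(\ell\sigma_j^2(\ell)+C)$, and we divide by $\ell\ell'$. ∎

*Proof of Theorem 5.1(ii):* The costs $\frac{\mu_i}2\|z\|^2$ give nonnegative regret, so by increasing $C$ we may assume that $T$ is large. Put
$$\varepsilon=\frac1{\ln T},\qquad\ell=B\lceil\ln T\rceil,\qquad m=\lfloor T/\ell\rfloor,\qquad\beta=1-2\varepsilon\max\Big\{\frac\nu L,\frac1K\Big\}.$$
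By Lemma 5.6, some steady distribution of length $\ell$ has variance per round at least $\sigma_j^2-C\varepsilon$. Use independent copies of it on consecutive blocks, and let $G_r$ be the sum of $p(t)+b$ over block $r$. Define a martingale by
$$y_1=0,\qquad y_{r+1}=y_r-\chi_r\frac{\beta G_r}{\nu\ell r},\qquad\chi_r=\mathbf 1\{r\ge\varepsilon^{-3},\ \|y_r\|\le\varepsilon\}.$$
Its increments have norm at most $C/r$. Hence $\|y_r\|\le2\varepsilon$ and $\mathbb E\|y_r\|^2\le C\varepsilon^3$, so $\Pr(\chi_r=1)\ge1-C\varepsilon$ for $r\ge\varepsilon^{-3}$.

In block $r$, use the costs
$$f_i^t(z)=\frac{\mu_i}2\|z\|^2+\Big(\beta p_i(t)-\frac{L_i}L\nu y_r\Big)^\top z.$$
By the choice of $\beta$, they satisfy Assumption 3.1, and $v_r=y_r+\beta b/\nu$ lies in $\bar B(0,K)$. Moreover,
$$f^t(z)-f^t(v_r)=\tfrac\nu2\|z-v_r\|^2+\beta(p(t)+b)^\top(z-v_r).\tag{14}$$

The state $z_j(t)$ is a function of the earlier blocks, the local view and the algorithm's randomness. Given these, $p(t)+b$ has mean zero. So (14) has nonnegative expectation at $z=z_j(t)$.

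Now take $v_{m+1}$ as the comparator. By (14) and the orthogonality of martingale increments,
$$\begin{aligned}\mathbb E\,\mathbf R^j(T)&\ge-\sum_{r=1}^m\mathbb E\Big[\frac{\nu\ell r}2\|y_{r+1}-y_r\|^2+\beta G_r^\top(y_{r+1}-y_r)\Big]\\&=\beta^2\sum_{r=1}^m\Pr(\chi_r=1)\frac{\mathbb E\|G_r\|^2}{2\nu\ell r}\ \ge\ \frac{\sigma_j^2-C\varepsilon}{2\nu}\sum_{\varepsilon^{-3}\le r\le m}\frac1r.\end{aligned}$$
The last sum is $\ln T-\mathcal O(\ln\ln T)$. The graphs and costs were drawn independently of the algorithm, so some fixed realization satisfies the claimed bound. ∎

### B. Dependency of the constant on the network and the number of agents

We first give an explicit rule of the kind required in Lemma 4.1. It runs interleaved learners, as in [19], and merges them by a weighted ratio, as in push-sum [8].

**Lemma 5.7:** Suppose that agent $j$ can label the vectors of each round, as they arrive, as $p_{(1)}(t),\dots,p_{(n)}(t)$, so that $p_{(m)}(t)$ has norm at most $L_m$ and delay at most $\delta_m\le D$. Put $\Sigma=\sum_mL_m\sqrt{\delta_m}$, $c_m=L_m/(\Sigma\sqrt{\delta_m})$ and $y=\sum_mc_m$. With $\phi_m(t)=0$ for $t\le0$, define
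$$\zeta(t)=\frac1y\Big(\sum_mc_m\phi_m(t-\delta_m)-b\Big),\qquad\phi_m(t)=\zeta(t)-\frac{p_{(m)}(t)}{c_m}.$$
This rule satisfies Lemma 4.1 with $\Sigma$ in place of $\sigma_j$. Moreover, $\sigma_j\le\Sigma$.

*Proof:* The rule uses only vectors that have arrived, and $\|\zeta(t)\|\le Ct$ by induction. For $v\in\mathbb R^d$, let
$$\Psi(t)=\frac12\sum_m\sum_{s=t-\delta_m}^{t-1}c_m\|\phi_m(s)-v\|_P^2.$$
Then $\Psi(1)=\frac12\|v\|_P^2$, because $\sum_mc_m\delta_m=1$. Write $e=\zeta(t)-v$. Since $\sum_mL_m^2/c_m=\Sigma^2$, the terms that enter $\Psi$ in passing from $t$ to $t+1$ total at most
$$\tfrac y2\|e\|_P^2-p(t)^\top Pe+\tfrac12\|P\|\Sigma^2.$$
By Jensen's inequality, the terms that leave total at least $\frac y2\|e+b/y\|_P^2\ge\frac y2\|e\|_P^2+b^\top Pe$. Hence
$$(p(t)+b)^\top P(\zeta(t)-v)\le\Psi(t)-\Psi(t+1)+\tfrac12\|P\|\Sigma^2.$$
Sum over $t$ and take $v=-\sum_t(p(t)+b)$. This bounds the left side of (1) by $\|P\|\ell\Sigma^2/2$. Under a steady distribution the first sum in (1) has mean zero, so taking $P=I$ gives $\sigma_j\le\Sigma$. ∎

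**Proposition 5.8:**

(i) Suppose the network is a fixed strongly connected digraph, and let $\delta_i=\max\{1,\operatorname{dist}(i,j)\}$. Then
$$\sqrt\kappa\sum_iL_i\sqrt{\delta_i}\le\sigma_j\le\sum_iL_i\sqrt{\delta_i},$$
where $\kappa=1$ if $d\ge\max_i\delta_i$, and $\kappa=d/(d+1)$ otherwise.

(ii) Suppose all $B$-strongly connected sequences are admissible and all $L_i$ equal $L_0$. Then
$$\sqrt\kappa\,L_0\Big(\frac1{\sqrt B}+\sum_{m=1}^{n-1}\sqrt{mB}\Big)\le\sigma_j\le L_0\Big(1+\sum_{m=2}^n\sqrt{mB-1}\Big),$$
where $\kappa=1$ if $d\ge n-1$, and $\kappa=d/(d+1)$ otherwise.

*Proof:* The upper bounds follow from Lemma 5.7. In (i), label the vectors by sender. In (ii), label them by order of arrival and use Lemma 2.2.

For the lower bounds, let a fixed strongly connected digraph be present in the rounds divisible by $B$, with only self-loops in the other rounds. Define $\delta_i$ from this digraph as in (i). Take independent random vectors $\gamma_1,\gamma_2,\dots$ as follows. If $d\ge\max_i\delta_i$, they run cyclically through the standard basis with uniform random signs. Otherwise they are Gaussian with mean zero and covariance $I/d$.

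Put $X_{i,r}=\delta_i^{-1/2}(\gamma_r+\dots+\gamma_{r+\delta_i-1})$. Then $\mathbb E\|X_{i,r}\|\ge\sqrt\kappa$. In the first case the norm equals $1$. In the second, the mean norm $\alpha_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ of a standard Gaussian vector satisfies $\alpha_d=d/\alpha_{d+1}\ge d/\sqrt{d+1}$.

For $t$ in window $r$, set $p_i(t)=L_iX_{i,r}/\|X_{i,r}\|$, except that $p_j(t)=0$ unless $t=rB$. The view $\mathsf V_j(t)$ depends only on $\gamma_1,\dots,\gamma_{r-1}$. By symmetry, the distribution is steady with $b=0$.

Let $G=\sum_{t\le mB}p(t)$ and $W=\sum_{r\le m+n}\gamma_r$. Then $\mathbb E\|W\|^2=m+n$ and
$$\mathbb E\,G^\top W\ge m\sqrt\kappa\Big(L_j+B\sum_{i\ne j}L_i\sqrt{\delta_i}\Big).$$
Applying the Cauchy–Schwarz inequality and letting $m\to\infty$ gives
$$\sigma_j\ge\sqrt{\kappa/B}\,\Big(L_j+B\sum_{i\ne j}L_i\sqrt{\delta_i}\Big).$$
Take $B=1$ for (i), and a directed cycle for (ii). ∎

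Both sums in (ii) are $\frac23\sqrt B\,n^{3/2}(1+\mathcal O(1/n))$. When all $\mu_i$ equal $\mu$, we obtain
$$\frac{\sigma_j^2}{2\nu}=\frac29\,\frac{n^2BL_0^2}\mu\Big(1+\mathcal O\Big(\frac1n+\frac1d\Big)\Big),$$
with an absolute implied constant. For $B=1$ and $d\ge n-1$, the two bounds in (ii) coincide, and
$$\frac{\sigma_j^2}{2\nu}=\frac{L_0^2}{2n\mu}\Big(1+\sum_{m=1}^{n-1}\sqrt m\Big)^2.\tag{15}$$
In this case an unknown, changing network has the same coefficient as a known directed cycle.

## VI. SENSOR NETWORKS

Consider the estimation problem of [1, Section VI] with identity observation matrices. Sensor $i$ observes $o_i^t\in\bar B(0,L_0)$ and has cost $\frac12\|o_i^t-z\|^2$. Assumption 3.1 holds with $\mu_i=1$ and $L_i=K=L_0$, and the best estimate lies in $\bar B(0,K)$. The costs used in Theorem 5.1(ii) have this form up to additive constants. The theorem therefore gives the exact coefficient for this estimation problem.

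For example, take three sensors in the plane whose graph is unknown but strongly connected in every round. By (15), the minimax regret of each sensor is
$$\Big(1+\tfrac{2\sqrt2}3\Big)L_0^2\ln T+\mathcal O(\ln\ln T).$$
The coefficient is about $1.94L_0^2$, compared with $1.5L_0^2$ on the complete graph. The same upper bound holds for the nonsmooth robust cost $\frac12\|z\|^2+L_0\|o_i^t-z\|$, with no bound on the observations.

## VII. CONCLUSIONS AND FUTURE WORK

We have determined the leading term of the minimax individual regret for strongly convex costs on uniformly strongly connected digraphs. All agents can attain it together from one subgradient per round. We do not know whether a deterministic algorithm can do so for nonsmooth costs, or whether messages as short as those of push-sum suffice. A closed form for $\sigma_j$ in low dimension and a moderate additive constant also remain open.

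## REFERENCES

[1] M. Akbari, B. Gharesifard, and T. Linder, "Distributed online convex optimization on time-varying directed graphs," *IEEE Transactions on Control of Network Systems*, vol. 4, no. 3, 2017.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[3] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[4] E. Takimoto and M. Warmuth, "The minimax strategy for Gaussian density estimation," in *Conference on Learning Theory*, 2000.

[5] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Conference on Learning Theory*, 2008.

[6] F. Yan, S. Sundaram, S. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, no. 11, 2013.

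[7] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, 2014.

[8] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *IEEE Symposium on Foundations of Computer Science*, 2003.

[9] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," arXiv:1406.2075.

[10] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[11] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

[12] Y. Wan, W.-W. Tu, and L. Zhang, "Online strongly convex optimization with unknown delays," arXiv:2103.11354.

[13] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901.

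[14] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Conference on Learning Theory*, 2009.

[15] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM Journal on Optimization*, vol. 22, no. 2, 2012.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Advances in Neural Information Processing Systems*, 2018.

[17] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," in *Conference on Learning Theory*, 2023.

[18] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," in *Conference on Learning Theory*, 2024.

[19] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, no. 7, 2002.

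## APPENDIX

The first lemma bounds the cost at one random point using subgradients sampled around another.

**Lemma A.1:** Let $h$ be convex and $L_0$-Lipschitz on $\mathcal U$, let $z^*\in\mathcal U$, and let $S\succ0$. Suppose that $m+S\bar B(0,1)$ and $m'+S\bar B(0,1)$ lie in $\mathcal U$. For $u$ uniform on $\bar B(0,1)$, put $p=\nabla h(m+Su)$, which exists almost surely, and $J=\mathbb E[pu^\top]$. Then $SJ$ is symmetric and positive semidefinite, and for every $\|\theta\|\le1$,
$$\begin{aligned}\mathbb Eh(m'+Su)-h(z^*)\le{}&(\mathbb Ep)^\top(m'-z^*)+(J\theta)^\top(m-z^*)+2\operatorname{tr}(SJ)\\&+dL_0\|m'-m\|\,\|S^{-1}(m'-m)\|.\end{aligned}$$

*Proof:* Let $\varphi(u)=h(m+Su)$. If $\varphi$ is smooth, integration by parts gives
$$SJ=\mathbb E[\nabla\varphi(u)u^\top]=\tfrac12\mathbb E\big[(1-\|u\|^2)\nabla^2\varphi(u)\big],$$
which is symmetric and positive semidefinite. The general case follows by mollification and dominated convergence.

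Let $e=h(m)-h(m+Su)+p^\top Su$. Convexity gives $e\ge0$, and the subgradient inequality at $m+Su$ reads
$$h(z^*)\ge h(m)-e+p^\top(z^*-m).$$
Multiply by $1+\theta^\top u$, which lies in $[0,2]$ and has mean $1$, and take expectations:
$$h(z^*)\ge h(m)-2\mathbb Ee+(\mathbb Ep+J\theta)^\top(z^*-m).$$
Here $\mathbb Ee=h(m)-\mathbb Eh(m+Su)+\operatorname{tr}(SJ)$, and $\mathbb Eh(m+Su)\ge h(m)$ by Jensen's inequality. Therefore
$$\mathbb Eh(m+Su)-h(z^*)\le(\mathbb Ep+J\theta)^\top(m-z^*)+2\operatorname{tr}(SJ).\tag{16}$$

Finally, put $p'=\nabla h(m'+Su)$ and $v=S^{-1}(m'-m)$. If $\|v\|\le2$, the unit ball and its translate by $v$ share a ball of radius $1-\|v\|/2$. So the total variation distance between $u$ and $u+v$ is at most $d\|v\|/2$, a bound that is trivial for $\|v\|>2$. It follows that $\|\mathbb Ep'-\mathbb Ep\|\le dL_0\|v\|$, and
$$\mathbb Eh(m'+Su)-\mathbb Eh(m+Su)\le(\mathbb Ep')^\top(m'-m)\le(\mathbb Ep)^\top(m'-m)+dL_0\|v\|\,\|m'-m\|.$$
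Adding (16) completes the proof. ∎

*Proof of Lemma 4.1:* By scaling, assume $\|P\|=1$. Put $\bar L=L+\nu K$ and restrict the rule to $\|\zeta(t)\|\le\bar L^2\ell^6$. Round $P$, $b$ and all $p_i(t)$ measurably to finite $\ell^{-7}$-nets of their ranges. This changes the left side of (1) by at most $C$. It is therefore enough to treat rounded data, and the resulting rule is measurable.

There are now finitely many graph sequences, inputs and views. The rules form a compact convex set, on which the left side of (1) is affine. Write $q(t)=p(t)+b$ and $G=\sum_tq(t)$. By the minimax theorem, the best worst-case value of the left side of (1) is the maximum, over all distributions of graphs and inputs, of
$$F=\mathbb E\Big[\tfrac12\|G\|_P^2-\bar L^2\ell^6\sum_t\|P\bar q(t)\|\Big],\qquad\bar q(t)=\mathbb E[q(t)\mid\mathsf V_j(t)].$$
We bound $F$ by turning the distribution into a steady one.

Let $\Pi$ be the orthogonal projector onto the eigenspaces of $P$ with eigenvalues at least $\ell^{-2}$. Then
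$$\|G\|_P^2\le\|\Pi G\|^2+\bar L^2,\qquad\|P\bar q(t)\|\ge\ell^{-2}\|\Pi\bar q(t)\|.$$
Let $\rho$ be the first $t$ with $\|\Pi\bar q(t)\|>\ell^{-2}$, or $\ell+1$ if there is none. When $\rho\le\ell$, the subtracted term in $F$ is at least $\bar L^2\ell^2\ge\|\Pi G\|^2$. Hence
$$F\le\tfrac12\mathbb E\big[\|\Pi G\|^2\mathbf 1\{\rho>\ell\}\big]+C.\tag{17}$$

The vector $\bar q(1)$ is nonrandom. If $\rho=1$, then (17) finishes the proof. Otherwise $\|\Pi b\|\le L+\ell^{-2}$. Put $\beta=L/(L+\ell^{-2})$ and $b'=\beta\Pi b$. Keep the graphs, and define new inputs
$$p_i'(t)=\begin{cases}\beta\,\Pi\big(p_i(t)-\frac{L_i}L\bar q(t)\big),&t<\rho,\\[2pt]-\frac{L_i}Lb',&t\ge\rho.\end{cases}$$
Then $\|p_i'(t)\|\le L_i$, $\|b'\|\le\nu K$, and
$$p'(t)+b'=\beta\,\mathbf 1\{t<\rho\}\,\Pi\big(q(t)-\bar q(t)\big).$$
This vector has mean zero given $\mathsf V_j(t)$. Each $p_i'(s)$ is a function of $p_i(s)$ and $\mathsf V_j(s)$, and $\mathsf V_j(t)$ contains $\mathsf V_j(s)$ for $s\le t$. The new view at time $t$ is thus a function of the old one, so the new distribution is steady.

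On the event $\rho>\ell$, the sum $G'=\sum_t(p'(t)+b')$ satisfies $\|G'-\Pi G\|\le C/\ell$. Hence $\|\Pi G\|^2\le\|G'\|^2+C$ there. By (17),
$$F\le\tfrac12\mathbb E\|G'\|^2+C\le\tfrac12\ell\sigma_j^2+C.\qquad∎$$
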